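\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\DD}{\mathbf{D}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Sharp convergence rates for the multiplicative Schr\"odinger problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discrete Schr\"odinger bridge couples two samples of size $N$ by averaging all matchings with Gibbs weights at inverse temperature $\lambda$. For the Dirichlet transport on the simplex with $n$ vertices, Pal and Wong bounded its squared Wasserstein-$2$ distance to the Monge coupling by $O(N^{-1/n}\log N)$, for one choice of $\lambda$ and under a regularity assumption on the transport map. We prove two main results. First, under the same assumption, the squared distance is comparable to $1/\lambda$ plus the squared sampling error of the marginals, for all $N$ and all $\lambda\ge1$. When the first term dominates we find the exact constant. For the parameter of Pal and Wong and $n\ge5$, the error is thus asymptotic to an explicit multiple of $N^{-2/n}$. Second, we remove the regularity assumption. For absolutely continuous marginals, the bridge converges if and only if $\lambda\to\infty$. Under conditions on the densities alone, which allow discontinuous maps, its Wasserstein-$1$ error has the exact order $\lambda^{-1/2}+N^{-1/(n-1)}$ for $n\ge6$.
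\end{abstract}

\section{Introduction}

Fix $n\ge2$, put $d=n-1$, and write $\Delta_n$ for the set of probability vectors in $\mathbb R^n$ with positive entries. The Dirichlet transport is the optimal transport problem on $\Delta_n$ with cost
\begin{equation}\label{eq:cost}
c(p,q)=\log\Big(\frac1n\sum_{i=1}^n\frac{q_i}{p_i}\Big)-\frac1n\sum_{i=1}^n\log\frac{q_i}{p_i}.
\end{equation}
Pal and Wong \cite{PW} obtained the optimal coupling $R^*$ of two laws $P_0,P_1$ as the limit of a particle system. One samples $N$ particles from $P_0$, multiplies each by independent Dirichlet noise with concentration $\lambda$, and conditions the final configuration to equal a sample from $P_1$. The resulting coupling $M_N$ of the two samples is the discrete Schr\"odinger bridge. Suppose that the $L$-divergence of the transport lies between $\alpha$ and $\alpha'$ times the squared distance (Assumption \ref{ass} below). Then \cite[Theorem 3]{PW} states that, almost surely,
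\begin{equation}\label{eq:PW}
\W_2^2(M_N,R^*)=O(N^{-1/n}\log N)\qquad\text{for }\lambda_N=\tfrac4\alpha N^{2/n}.
\end{equation}

Our first goal is to find the true size of the left side. Let $E_N$ be the sum of the squared Wasserstein-$2$ distances from the two empirical marginals to $P_0$ and $P_1$. With no further hypothesis, we show in Theorem \ref{thm:main} that
\[
\W_2^2(M_N,R^*)\asymp\frac1\lambda+E_N ,
\]
uniformly in $N$, in $\lambda\ge1$ and in the positions of the particles. Moreover, $\lambda\W_2^2(M_N,R^*)$ tends to an explicit constant $\kappa>0$ whenever $\lambda\to\infty$ and $\lambda E_N\to0$. For $n\ge5$ this replaces \eqref{eq:PW} by
\[
\W_2^2(M_N,R^*)\sim\frac{\alpha\kappa}{4}N^{-2/n}.
\]
For $n\ge6$ the best attainable order is $N^{-2/(n-1)}$, and it is attained exactly when $\lambda_N$ is at least of order $N^{2/(n-1)}$.

Our second goal is to dispense with Assumption \ref{ass}. It concerns the unknown transport map, and a footnote in \cite{PW} asks for conditions on $P_0$ and $P_1$ that imply it. It also turns out to force $P_0$ to have compact support (Lemma \ref{lem:S}), which excludes every Dirichlet distribution. In Theorem \ref{thm:rough} we prove convergence without any regularity, for every sequence $\lambda_N\to\infty$. For $n\ge4$ the rate in \eqref{eq:PW} holds as soon as $P_0$ has a bounded density, even if $P_1$ is singular. Under slightly stronger conditions on the densities we determine the order of the Wasserstein-$1$ error. The matching lower bound, Theorem \ref{thm:lower}, needs only absolute continuity.

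Later work on this bridge has mostly kept $\lambda$ fixed, so that the limit is an entropic plan. Harchaoui, Liu and Pal \cite{HLP} proved consistency and a chaos expansion in that regime. Duan, Lyu and Powell \cite{DLP} obtained rates and fluctuations for Gibbs permutations with uniformly convergent costs. Low temperature limits of related models appear in Berman \cite{Ber}, for permanental processes, and in Fyodorov and Muirhead \cite{FM}, for permutations of a one-dimensional lattice. For entropic plans between continuous marginals, with no particles, more is known; see \cite{Pal,CPT,EN}. Closest to us are Malamut and Sylvestre \cite{MS}, who obtained the order $1/\lambda$ for the excess cost and, for Lipschitz maps, for the squared distance to the optimal plan. Nenna, Pass, Pegon and Tocquec \cite{NPPT} derived a first order expansion from a Gaussian profile normal to the optimal graph. The low temperature results in \cite{Pal,CPT,EN,MS,NPPT} do not cover $M_N$, which is not the entropic plan between its marginals.

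We borrow several tools. Minty's parametrization is used for the duality gap as in \cite{MPW,CPT,EN,MS}, and Lemma \ref{lem:minty}(i) adapts an inequality of Carlier \cite{Car}. Counting permutations through contingency tables is classical; see \cite{Bar,DLP}. That centered noise moves a marginal by less than its standard deviation is used in \cite{NPPT} for Lipschitz densities, and Lemma \ref{lem:noise} is a version for arbitrary densities. Lemma \ref{lem:stab} is an analogue, valid up to the boundary of the simplex, of estimates for convex functions in \cite{CDM,Ford}. Ford's coercivity theorem \cite{Ford} for the quadratic cost involves the Wasserstein-$1$ errors of the marginals, and so gives at best $N^{-1/(2d)}$ for the squared distance between plans. Theorem \ref{thm:rough}(iii) gives $N^{-1/d}$ for $d\ge5$ and large $\lambda$.

\section{The transport problem}\label{sec:transport}

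This section fixes notation and states the facts about the transport that we need. The three lemmas are proved in the Appendix.

\subsection{The cost function and the duality gap}

Let $p\odot q$ and $p^{-1}$ be the points of $\Delta_n$ proportional to $(p_iq_i)_i$ and $(1/p_i)_i$, and let $\bar e=(1/n,\dots,1/n)$. As in \cite{PW}, $\mathcal L$ is the class of laws on $\Delta_n$ under which every $\log p_i$ is integrable, and $\mathcal L_a$ consists of its absolutely continuous members. We always assume $P_0\in\mathcal L_a$ and $P_1\in\mathcal L$. The Wasserstein distances $\W_1,\W_2$ refer to the Euclidean norm. Constants $C$ may change from line to line. They may depend on $n,P_0,P_1$ and the constants in the hypotheses, but never on $N$, $\lambda$ or the particles.

Let $\HH=\{x\in\mathbb R^n:\sum_i x_i=0\}$, a Euclidean space of dimension $d$. The exponential coordinate $x\in\HH$ of $p$ is given by $x_i=\log p_i-\frac1n\sum_j\log p_j$. We write $y$ for that of $q$, and regard functions of $(p,q)$ as functions of $(x,y)$ when convenient. Then $c=\psi(y-x)$, where $\psi(v)=\log(\frac1n\sum_ie^{v_i})$. In terms of the portfolio vector $\pi=q\odot p^{-1}$,
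\begin{equation}\label{eq:psi}
\nabla\psi(y-x)=\pi-\bar e,\qquad 0\le\nabla^2\psi(y-x)=\operatorname{diag}(\pi)-\pi\pi^\top\le I .
\end{equation}
In particular $\psi$ is $1$-Lipschitz and $0\le c\le\|x\|+\|y\|$.

By Kantorovich duality \cite[Theorem 5.10]{V} there are mutually $c$-conjugate, hence $1$-Lipschitz, functions $f,g$ on $\HH$ such that the \emph{duality gap}
\[
G(p,q)=c(p,q)-f(x)-g(y)\ge0
\]
vanishes almost everywhere for each optimal coupling. By \eqref{eq:psi}, $F(x)=\frac12\|x\|^2-f(x)$ is convex. If $f$ is differentiable at $x$ and $G(p,q)=0$, then $\nabla f(x)=\bar e-\pi$. Hence the only coupling of $P_0,P_1$ under which $G$ vanishes is
\begin{equation}\label{eq:T}
R^*=(\mathrm{id},T)_\#P_0,\qquad T(p)=p\odot(\bar e-\nabla f(x)).
\end{equation}

The graph of $T$ may be irregular, but it has a good global parameter.

\begin{defn}[Minty coordinate]
For $p,q\in\Delta_n$ put $\eta=x+\pi-\bar e$ and $u=x+\eta$. Let $J=(I+\partial F)^{-1}:\HH\to\HH$ be the proximal map of $F$.
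\end{defn}

Let $\theta(s)=\min(s,s^2)$ for $s\ge0$, and note that $\theta(s+t)\le4\theta(s)+4\theta(t)$. Let $w$ be the probability density on $\HH$ proportional to $e^{-(n+2)\|x\|}$.

\begin{lemma}\label{lem:minty}
\begin{itemize}
\item[(i)] $G(p,q)\ge\|x-J(u)\|^2$ for all $p,q$.
\item[(ii)] If $G(p,q)=G(p',q')=0$, then $\|x-x'\|$ and $\|\eta-\eta'\|$ are at most $\|u-u'\|$, and $G(p,q')\le2\theta(\|u-u'\|)$.
\item[(iii)] $\iint e^{-\lambda G}w(x)w(y)\,dx\,dy\le C\lambda^{-d/2}$ for all $\lambda>0$.
\end{itemize}
\end{lemma}

\subsection{$L$-divergence}

Suppose that $P_1\in\mathcal L_a$. By \cite[Section 3.3]{PW}, the transport from $P_1$ back to $P_0$ is generated by a function $\varphi$ on $\Delta_n$ with $e^\varphi$ concave. Explicitly, $R^*=(S,\mathrm{id})_\#P_1$, where
\[
S(q)_i\propto1/\mathbf w_i(q),\qquad\mathbf w_i(q)=1+\nabla\varphi(q)\cdot(e_i-q),
\]
and $e_1,\dots,e_n$ are the vertices of the simplex. The $L$-divergence of $\varphi$ and its quadratic form on $\HH$ are
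\[
\DD[q:z]=\log\big(1+\nabla\varphi(z)\cdot(q-z)\big)-\varphi(q)+\varphi(z),\qquad
L=-\nabla^2\varphi-\nabla\varphi\,\nabla\varphi^\top .
\]
The following is Assumption 1 of \cite{PW}.

\begin{asmp}\label{ass}
We have $P_0,P_1\in\mathcal L_a$ and $\varphi\in C^2(\Delta_n)$, and for some $\alpha,\alpha'>0$,
\[
\alpha\|q-z\|^2\le\DD[q:z]\le\alpha'\|q-z\|^2,\qquad q,z\in\Delta_n .
\]
\end{asmp}

Taylor's formula gives $\DD[z+v:z]=\frac12v^\top L(z)v+o(\|v\|^2)$, locally uniformly in $z$. Thus $2\alpha I\le L\le2\alpha'I$.

\begin{lemma}\label{lem:S}
Under Assumption \ref{ass}, $S$ is a $C^1$ bi-Lipschitz map of $\Delta_n$ onto a relatively compact subset of $\Delta_n$. Moreover, $c(S(z),q)-\DD[q:z]$ is a function of $z$ plus a function of $q$.
\end{lemma}

\subsection{Empirical measures}

For laws on $\HH$, let $\TT$ be the optimal transport cost for the cost function $\theta(\|u-u'\|)$. For $N\ge2$ put
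\[
\varepsilon_N=\begin{cases}(\log N/N)^{1/2},&d\le3,\\ N^{-1/2}\log N,&d=4,\\ N^{-2/d},&d\ge5.\end{cases}
\]

\begin{lemma}\label{lem:sample}
Let $\mu_N$ be the empirical measures of an i.i.d.\ sequence with law $\mu$ on $\HH$. If $\mu$ has a first moment, then $\TT(\mu_N,\mu)\to0$ almost surely. If $\mu$ has an exponential moment, then $\TT(\mu_N,\mu)=O(\varepsilon_N)$ almost surely.
\end{lemma}

\section{Multiplicative Schr\"odinger problem}

\subsection{The particle system}

A \emph{configuration} consists of points $p(1),\dots,p(N)$ and $q(1),\dots,q(N)$ of $\Delta_n$, with empirical measures $L_N(0)$ and $L_N(1)$. Put
\[
E_N=\W_2^2(L_N(0),P_0)+\W_2^2(L_N(1),P_1).
\]
Almost sure statements refer to independent i.i.d.\ sequences $p(i)\sim P_0$ and $q(j)\sim P_1$, and to a deterministic sequence $\lambda=\lambda_N$. In that case $E_N=O(\varepsilon_N)$ almost surely by Lemma \ref{lem:sample}, since $\Delta_n$ is a bounded subset of a translate of $\HH$.

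Multiplication by Dirichlet noise with parameters $(\lambda/n,\dots,\lambda/n)$ has transition density proportional to $e^{-\lambda c(p,q)}/\prod_iq_i$. The bridge of \cite[Section 3.2]{PW} is therefore
\[
M_N=\sum_{\sigma\in\mathcal S_N}\nu_N^\sigma\,\frac1N\sum_{i=1}^N\delta_{(p(i),q(\sigma(i)))},\qquad
\nu_N^\sigma\propto\exp\Big(-\lambda\sum_{i=1}^Nc(p(i),q(\sigma(i)))\Big).
\]
We write $\EE_\nu$ for expectation over $\sigma\sim\nu_N$.

The weights do not change if $c$ is replaced by a function $H$ that differs from it by a function of $p$ plus a function of $q$. Given such an \emph{energy} $H$, let $Z(\lambda)=\sum_\sigma\exp(-\lambda\sum_iH(p(i),q(\sigma(i))))$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\int H\,dM_N\le\frac2{\lambda N}\log\frac{Z(\lambda/2)}{Z(\lambda)}.
\end{equation}
We estimate the two partition functions by grouping nearby particles. The same combinatorial factor appears in both bounds below, and its cancellation is what removes the logarithm.

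\begin{lemma}\label{lem:count}
Split $\{1,\dots,N\}$ into classes $\mathcal C_k$ of sizes $b_k$, and write $j\sim j'$ for labels in the same class. For every nonnegative matrix $K$ and every $\tau\in\mathcal S_N$,
\[
\prod_kb_k!\ \prod_i\min_{j\sim\tau(i)}K_{ij}\le\sum_\sigma\prod_iK_{i\sigma(i)}\le\prod_kb_k!\ \prod_i\sum_k\max_{j\in\mathcal C_k}K_{ij}.
\]
\end{lemma}

\begin{proof}
Record the class of $\sigma(i)$ for each $i$. Every record that occurs comes from exactly $\prod_kb_k!$ permutations. For the lower bound keep only the record of $\tau$. For the upper bound sum over all maps from labels to classes.
\end{proof}

\subsection{A lower bound}

The next result does not use Assumption \ref{ass}.

\begin{thm}\label{thm:lower}
Let $P_0,P_1\in\mathcal L_a$. For every $N$, every $\lambda>0$ and every configuration,
\[
\W_1(M_N,R^*)\ge C^{-1}\big(\min(1,\lambda^{-1/2})+N^{-1/d}\big).
\]
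\end{thm}

\begin{proof}
Choose $v_0>0$ such that sets of volume at most $v_0$ have $P_1$-measure at most $1/2$. Applying this to the union of the balls of radius $C^{-1}N^{-1/d}$ around the $q(j)$ gives
\begin{equation}\label{eq:quant}
\W_1(M_N,R^*)\ge\W_1(L_N(1),P_1)\ge C^{-1}N^{-1/d}.
\end{equation}
It remains to obtain the term in $\lambda$. Put $\epsilon=1/16$.

\medskip
\emph{Step 1.} The gradient of a convex function is locally of bounded variation. On any ball it therefore agrees with a Lipschitz map outside a set of arbitrarily small volume \cite[Sections 6.3 and 6.6]{EG}. By \eqref{eq:T}, $T$ is Lipschitz on some compact subset of $\Delta_n$ of $P_0$-measure at least $1-\epsilon$. Let $\Gamma$ be its graph over that set, a compact subset of $\Delta_n\times\Delta_n$.

Tile the affine hull of $\Delta_n$ by half-open cubes of diameter $h=c_0\min(1,\lambda^{-1/2})$. A \emph{box} is a product of two cubes which lies within distance $h$ of $\Gamma$. There are at most $Ch^{-d}$ boxes. The mixed second derivatives of $c$ are bounded near $\Gamma$. So we can fix $c_0$ small enough that
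\begin{equation}\label{eq:switch}
\lambda\,|c(p,q)+c(p',q')-c(p,q')-c(p',q)|\le\log2
\end{equation}
whenever $(p,q)$ and $(p',q')$ lie in the same box.

\medskip
\emph{Step 2.} For a box $\mathsf Q$ let $I_{\mathsf Q}=\{i:(p(i),q(\sigma(i)))\in\mathsf Q\}$ and $J_{\mathsf Q}=\sigma(I_{\mathsf Q})$. Condition on $I_{\mathsf Q}$ and on the restriction of $\sigma$ to its complement. Since $\mathsf Q$ is a product, all bijections from $I_{\mathsf Q}$ to $J_{\mathsf Q}$ remain possible. By \eqref{eq:switch}, a transposition changes the weight of a bijection by a factor of at most $2$. Thus $\sigma(i)=j$ has conditional probability at least $1/(2|I_{\mathsf Q}|)$ for all $i\in I_{\mathsf Q}$, $j\in J_{\mathsf Q}$. It follows that, for any $\Theta\ge0$,
\begin{equation}\label{eq:product}
\EE_\nu\sum_{\mathsf Q:\,I_{\mathsf Q}\ne\emptyset}\ \min_{i\in I_{\mathsf Q}}\sum_{j\in J_{\mathsf Q}}\Theta(p(i),q(j))\le2N\int\Theta\,dM_N .
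\end{equation}

\medskip
\emph{Step 3.} Suppose that $\W_1(M_N,R^*)\le\epsilon\delta h$ with $0<\delta<1$. Call a pair \emph{bad} if its distance from $\Gamma$ exceeds $\delta h$. By Markov's inequality the bad pairs have $M_N$-measure at most $2\epsilon$. They include all pairs outside the boxes. Apply \eqref{eq:product} to their indicator. We find one permutation, and an index $i_{\mathsf Q}$ for each occupied box, with the following property: all but $6\epsilon N$ labels $j$ belong to some $J_{\mathsf Q}$ for which $(p(i_{\mathsf Q}),q(j))$ is not bad.

Since $\Gamma$ is a Lipschitz graph, the points $q$ for which $(p(i_{\mathsf Q}),q)$ is not bad lie in one ball of radius $C\delta h$. So $Ch^{-d}$ such balls carry $L_N(1)$-measure at least $1-6\epsilon$. After enlarging their radii by $\delta h$, they carry $P_1$-measure at least $1-7\epsilon>1/2$. Their total volume is at most $C\delta^d$. Hence $C\delta^d>v_0$, which bounds $\delta$ from below.
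\end{proof}

\subsection{Convergence to the optimal coupling}

Under Assumption \ref{ass}, let $A(z):\HH\to\HH$ be the derivative of $S$ at $z$. It is invertible by Lemma \ref{lem:S}. Put
\begin{equation}\label{eq:kappa}
B=(I+A^\top A)^{-1},\qquad\kappa=\int\operatorname{tr}\big[(I-B)L^{-1}\big]\,dP_1\in(0,\infty).
\end{equation}

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{ass} holds. Consider configurations with all $p(i)\in S(\Delta_n)$, as is almost surely the case for samples.
\begin{itemize}
\item[(i)] For every $N$, every $\lambda\ge1$ and every such configuration,
\[
C^{-1}\Big(\frac1\lambda+E_N\Big)\le\W_2^2(M_N,R^*)\le C\Big(\frac1\lambda+E_N\Big).
\]
\item[(ii)] Along any sequence of such configurations with $\lambda_N\to\infty$ and $\lambda_NE_N\to0$,
\[
\lambda_N\W_2^2(M_N,R^*)\to\kappa .
\]
\end{itemize}
\end{thm}

Together with \eqref{eq:quant} and the bound $E_N=O(\varepsilon_N)$, the theorem has the following consequence.

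\begin{cor}
Under Assumption \ref{ass}, the following hold almost surely. If $\lambda_N=\frac4\alpha N^{2/n}$, then
\[
\W_2^2(M_N,R^*)\sim\frac{\alpha\kappa}4N^{-2/n}\quad(n\ge5),\qquad
\W_2^2(M_N,R^*)=O\big(\sqrt{\log N/N}\big)\quad(n\le4).
\]
If $n\ge6$, then $\W_2^2(M_N,R^*)\asymp\lambda_N^{-1}+N^{-2/(n-1)}$ for every sequence $\lambda_N\ge1$.
\end{cor}

This improves \eqref{eq:PW} for every $n\ge2$. In the proofs we put $h=\lambda^{-1/2}$ and $z(i)=S^{-1}(p(i))$, and let $\hat L_N$ be the empirical measure of the $z(i)$. By Lemma \ref{lem:S} we may use the energy $\DD[q:S^{-1}(p)]$. By the same lemma, after relabeling the $q(j)$,
\begin{equation}\label{eq:relabel}
\W_2^2(\hat L_N,P_1)+\frac1N\sum_i\|z(i)-q(i)\|^2\le CE_N .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Projection onto the marginals gives $\W_2^2(M_N,R^*)\ge E_N$. The lower bound now follows from Theorem \ref{thm:lower}.

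For the upper bound, group the $q(j)$ by a tiling with cubes $Q_k$ of side $h$. Lemma \ref{lem:count}, with $\tau$ the identity, yields
\begin{align*}
Z(\lambda)&\ge\prod_kb_k!\ \exp\Big(-2\alpha'\lambda\sum_i\|z(i)-q(i)\|^2-2\alpha'dN\Big),\\
Z(\lambda/2)&\le\prod_kb_k!\ \prod_i\sum_k\exp\Big(-\frac{\alpha\operatorname{dist}(z(i),Q_k)^2}{2h^2}\Big)\le C^N\prod_kb_k! .
\end{align*}
By \eqref{eq:jensen} and \eqref{eq:relabel}, $\int\|q-S^{-1}(p)\|^2dM_N\le C(\lambda^{-1}+E_N)$. This bounds the squared distance from $M_N$ to $(S,\mathrm{id})_\#\hat L_N$. The squared distance from the latter to $R^*$ is at most $CE_N$, because $S$ is Lipschitz.
\end{proof}

\subsection{The exact constant}

We will show that a typical particle is displaced by $h$ times a Gaussian vector. Only the component normal to the graph contributes to $\kappa$. The next lemma, whose proof uses the symmetrization of the Metropolis rule, disposes of the tangential component.

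\begin{lemma}\label{lem:noise}
Let $(X,V)$ have a density $j(z,v)$ on $\mathbb R^d\times\mathbb R^d$ which is even in $v$, and let $\EE\|V\|^2<\infty$. Then $\W_2(\mathrm{Law}(X+hV),\mathrm{Law}(X))=o(h)$ as $h\to0$.
\end{lemma}

\begin{proof}
The function $j_h(z,v)=\min\{j(z,v),j(z+hv,v)\}$ is invariant under the volume preserving involution $(z,v)\mapsto(z+hv,-v)$. So $z$ and $z+hv$ have the same distribution under $j_h$, and this part of the mass can stay in place. Moving the rest from $z$ to $z+hv$ costs at most
\[
h^2\int\|v\|^2\int|j(z,v)-j(z+hv,v)|\,dz\,dv .
\]
This is $o(h^2)$, by continuity of translations in $L^1$ and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $\gamma_z$ be the centered Gaussian law on $\HH$ with covariance $L(z)^{-1}$. Put
\[
V_i=\frac{q(\sigma(i))-z(i)}h,\qquad\mathcal I(z)=\int_\HH e^{-v^\top L(z)v/2}dv,\qquad\bar\ell=\int\log\mathcal I\,dP_1 .
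\]
Since $\hat L_N\to P_1$ weakly and $\log\mathcal I$ is bounded and continuous, $\frac1N\sum_i\log\mathcal I(z(i))\to\bar\ell$.

We can declare $N-o(N)$ indices \emph{good} so that the following holds. Uniformly over good $i$ and over $v$ in any fixed bounded set, $z(i)+hv\in\Delta_n$ for large $N$, and
\begin{equation}\label{eq:good}
\begin{gathered}
\|z(i)-q(i)\|=o(h),\qquad L(z(i)+hv)=L(z(i))+o(1),\\
\lambda\DD[z(i)+hv:z(i)]=\tfrac12v^\top L(z(i))v+o(1).
\end{gathered}
\end{equation}
The first property comes from \eqref{eq:relabel} and Markov's inequality. The others hold when $z(i)$ is confined to a fixed compact set, and we let that set increase slowly to $\Delta_n$.

\medskip
\emph{Step 1: neighboring cubes have nearly equal counts.} Fix $0<\delta<1$. In Steps 1--3 the terms $o(\cdot)$ may depend on $\delta$, but the constants $C$ do not. Use orthonormal coordinates, and group the $q(j)$ by a grid of cubes $Q_k$, $k\in\mathbb Z^d$, of side $\delta h$. Let $b_k$ be the counts. By \eqref{eq:quant}, $N^{-2/d}\le CE_N=o(h^2)$, so only $o(N)$ cubes meet $\Delta_n$. We claim that
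\begin{equation}\label{eq:flat}
\sum_k|b_{k+a}-b_k|=o(N)\qquad\text{for each }a\in\mathbb Z^d .
\end{equation}
An optimal coupling of $P_1$ and $L_N(1)$ moves points by $o(h)$ in mean square. The points of $\Delta_n$ within $\epsilon\delta h$ of a face of the grid fill a volume $O(\epsilon)$. Their $P_1$-measure is therefore small with $\epsilon$, uniformly in $N$. So the two coupled points lie in the same cube with probability $1-o(1)$, and $\sum_k|b_k/N-P_1(Q_k)|\to0$. Also $\sum_k|P_1(Q_{k+a})-P_1(Q_k)|\to0$, by continuity of translations in $L^1$. This proves \eqref{eq:flat}.

\medskip
\emph{Step 2: a lower bound for $Z(\lambda)$.} Let $L_k$ be the value of $L$ at some point of $Q_k\cap\Delta_n$, and let $L_k=2\alpha I$ if there is no such point. On the finite set $\mathcal A=\{a\in\mathbb Z^d:\|a\|\le\delta^{-2}\}$ define
\[
U_k(a)=\tfrac12\delta^2a^\top L_ka,\qquad\Xi_k=\sum_{a\in\mathcal A}e^{-U_k(a)},\qquad\mathsf g_k(a)=e^{-U_k(a)}/\Xi_k,
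\]
and
\[
m_k(a)=\big\lfloor\min\{b_k\mathsf g_k(a),\,b_{k+a}\mathsf g_{k+a}(a)\}\big\rfloor\quad(a\ne0),\qquad
m_k(0)=b_k-\sum_{a\ne0}m_k(a)\ge0 .
\]
By \eqref{eq:good}, $\mathsf g_{k+a}=\mathsf g_k+o(1)$ whenever $Q_k$ contains $q(i)$ for some good $i$. Rounding costs $o(N)$ in total. Hence \eqref{eq:flat} gives
\begin{equation}\label{eq:table}
\sum_{k,a}|m_k(a)-b_k\mathsf g_k(a)|=o(N).
\end{equation}

Consider the permutations which send exactly $m_k(a)$ labels from class $k$ to class $k+a$, for all $k$ and $a$. Since $m_k(a)=m_{k+a}(-a)$, each class receives the right number of labels. The number of these permutations is thus
\[
\prod_kb_k!\ \prod_k\frac{b_k!}{\prod_am_k(a)!}.
\]
Let $\mathsf H$ denote Shannon entropy. The logarithm of the $k$th multinomial coefficient is at least $b_k\mathsf H(m_k/b_k)-|\mathcal A|\log(1+b_k)$ \cite[Theorem 11.1.3]{CT}. We have $\sum_k\log(1+b_k)\le\sum_k\sqrt{b_k}=o(N)$ by the Cauchy--Schwarz inequality. By \eqref{eq:table} and the uniform continuity of $\mathsf H$, these logarithms add up to at least $\sum_kb_k\mathsf H(\mathsf g_k)-o(N)$.

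Next we bound the energy of such a permutation. If a good label $i$ is sent from class $k$ to class $k+a$, then $\|V_i-\delta a\|\le C\delta$ for large $N$. By \eqref{eq:good},
\[
\lambda\DD[q(\sigma(i)):z(i)]\le U_k(a)+C\delta(1+\delta\|a\|)+o(1).
\]
Any other label contributes at most $C\delta^{-2}+C\lambda\|z(i)-q(i)\|^2$, and these terms add up to $o(N)$. The mean of $\delta\|a\|$ under $\mathsf g_k$ is at most $C$. By \eqref{eq:table}, the sum over all labels is therefore at most $\sum_kb_k\sum_a\mathsf g_k(a)U_k(a)+C\delta N+o(N)$.

Finally, $\mathsf H(\mathsf g_k)-\sum_a\mathsf g_k(a)U_k(a)=\log\Xi_k$, and $\delta^d\Xi_k$ is a Riemann sum for $\int e^{-v^\top L_kv/2}dv$ with error at most $C\delta$. We conclude that
\begin{equation}\label{eq:Zlower}
\log Z(\lambda)\ge\sum_k\log b_k!+N(\bar\ell-d\log\delta-C\delta)-o(N).
\end{equation}

\medskip
\emph{Step 3: tilting.} Let $\Theta_1,\dots,\Theta_N$ be functions on $\HH$, which may depend on $N$, such that
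\[
\int\Theta_i\,d\gamma_{z(i)}=0,\qquad|\Theta_i(v)-\Theta_i(v')|\le(1+\|v\|+\|v'\|)\|v-v'\| .
\]
Then $|\Theta_i(v)|\le C+2\|v\|^2$. For $0<s\le\min(1,\alpha/4)$ it follows that $\int e^{s\Theta_i}d\gamma_{z(i)}\le1+Cs^2$. Apply the upper bound of Lemma \ref{lem:count} to
\[
K_{ij}=\exp\big(-\lambda\DD[q(j):z(i)]+s\Theta_i(v_{ij})\big),\qquad v_{ij}=(q(j)-z(i))/h .
\]
Since $K_{ij}\le Ce^{-\alpha\|v_{ij}\|^2/2}$, the factor belonging to $i$ is always at most $C\delta^{-d}$. For good $i$, this domination and \eqref{eq:good} allow comparison with an upper Riemann sum. The factor is then at most
\[
\delta^{-d}\Big(\mathcal I(z(i))\int e^{s\Theta_i}d\gamma_{z(i)}+C\delta+o(1)\Big).
\]
Divide by $Z(\lambda)$, and use \eqref{eq:Zlower} and Jensen's inequality. This gives
\[
\frac sN\sum_i\EE_\nu\Theta_i(V_i)\le\frac1N\log\EE_\nu e^{s\sum_i\Theta_i(V_i)}\le Cs^2+C\delta+o(1).
\]
Letting $N\to\infty$, then $\delta\to0$, then $s\to0$, we obtain
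\begin{equation}\label{eq:test}
\limsup_{N\to\infty}\frac1N\sum_i\EE_\nu\Theta_i(V_i)\le0 .
\end{equation}

\medskip
\emph{Step 4: Gaussian approximation of the bridge.} First let $\Theta_i$ be a centered $1$-Lipschitz function which attains $\W_1(\mathrm{Law}(V_i),\gamma_{z(i)})$ in the Kantorovich--Rubinstein formula. By \eqref{eq:test}, the average of these distances tends to zero. Let $\iota$ be a uniform label independent of $\sigma$. We can then couple $V=V_\iota$ with $V'=L(z(\iota))^{-1/2}\xi$ so that $\EE\|V-V'\|\to0$, where $\xi$ is standard Gaussian and independent of $\iota$.

Next let $\Theta_i(v)=\|v\|^2-\operatorname{tr}L(z(i))^{-1}$. Then \eqref{eq:test} gives $\EE\|V\|^2\le\EE\|V'\|^2+o(1)$. So $V-V'$ is bounded in $L^2$, and hence tends to zero in $L^{3/2}$. As $V'$ is bounded in $L^3$,
\[
\EE\|V-V'\|^2=\EE\|V\|^2-\EE\|V'\|^2-2\EE[V'\cdot(V-V')]\to0 .
\]
Couple $X\sim P_1$ optimally with $z(\iota)$, independently of $(V,\xi)$ given $\iota$. Then $X$ and $\xi$ are independent, and $\EE\|X-z(\iota)\|^2=o(h^2)$. Put $Y=L(X)^{-1/2}\xi$. Since $L^{-1/2}$ is bounded and continuous, $\EE\|V'-Y\|^2\to0$. Now $M_N$ is the law of $(S(z(\iota)),z(\iota)+hV)$. Therefore
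\begin{equation}\label{eq:Rh}
\W_2(M_N,R_h)=o(h),\qquad R_h:=\mathrm{Law}(S(X),X+hY).
\end{equation}

\medskip
\emph{Step 5: the distance from $R_h$ to $R^*$.} The minimum of $\|Av'\|^2+\|v-v'\|^2$ over $v'$ equals $v^\top(I-B)v$, and it is attained at $v'=Bv$. Since $S$ is differentiable, the squared distance from $(S(X),X+hY)$ to $\{(S(z),z):z\in\Delta_n\}$, divided by $h^2$, tends to $Y^\top(I-B(X))Y$. This variable has mean $\kappa$. Fatou's lemma gives $\liminf h^{-2}\W_2^2(R_h,R^*)\ge\kappa$.

For the reverse bound, extend $S$ to a Lipschitz map on the affine hull of $\Delta_n$, and put $X_h=X+hB(X)Y$. By dominated convergence,
\[
h^{-2}\,\EE\|(S(X),X+hY)-(S(X_h),X_h)\|^2\to\kappa .
\]
Lemma \ref{lem:noise} applies to $(X,B(X)Y)$, because $B$ is invertible. Hence the law of $(S(X_h),X_h)$ is within $o(h)$ of $R^*$ in $\W_2$. Thus $h^{-2}\W_2^2(R_h,R^*)\to\kappa$, and \eqref{eq:Rh} finishes the proof.
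\end{proof}

\section{Convergence without regularity}

From now on Assumption \ref{ass} is dropped, and the energy is the duality gap $G$.

\subsection{Statement of main result}

Densities on $\Delta_n$ are taken with respect to Lebesgue measure. A law has \emph{finite entropy} if it has a density $\rho$ with $\int\rho\log^+\rho<\infty$. We will use the condition
\begin{equation}\label{eq:beta}
\text{the density of $P_0$ is at most }C(\min_ip_i)^\beta .
\end{equation}
For $\beta=0$ it says that the density is bounded. It holds with some $\beta>0$ for Dirichlet laws whose parameters exceed one, and for bounded densities with compact support. Let $\bar\varepsilon_N$ equal $N^{-1}$ for $d=1$, $N^{-1}\log N$ for $d=2$, and $N^{-2/d}$ for $d\ge3$.

\begin{thm}\label{thm:rough}
Let $P_0\in\mathcal L_a$, $P_1\in\mathcal L$ and $\lambda_N\to\infty$.
\begin{itemize}
\item[(i)] Almost surely, $\W_2(M_N,R^*)\to0$.
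\item[(ii)] Suppose that $P_0$ has a bounded density, and put $s_N=\varepsilon_N+\lambda_N^{-1}\log\lambda_N$. Then, almost surely,
\[
\W_1(M_N,R^*)=O\big(\sqrt{s_N\log(1/s_N)}\big).
\]
\item[(iii)] Suppose that \eqref{eq:beta} holds with $\beta>0$ and that $P_1$ has finite entropy. Then, almost surely,
\[
\W_1(M_N,R^*)=O\big(\lambda_N^{-1/2}+\varepsilon_N^{1/2}\big).
\]
\item[(iv)] Suppose, in addition to the hypotheses of (iii), that $P_0$ is the image of the uniform law on $[0,1]^d$ under a Lipschitz map into $\Delta_n$. Then
\[
\EE\,\W_1(M_N,R^*)=O\big(\lambda_N^{-1/2}+\bar\varepsilon_N^{1/2}\big).
\]
\end{itemize}
\end{thm}

\begin{rmk}[Discussion]
By Theorem \ref{thm:lower}, the condition $\lambda_N\to\infty$ is necessary in (i) when $P_1\in\mathcal L_a$. The same theorem shows that (iii) gives the exact order $\lambda_N^{-1/2}+N^{-1/d}$ for $n\ge6$, and that (iv) does so for $n\ge4$.

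On $\Delta_n\times\Delta_n$ we have $\W_2^2\le2\W_1$. If $n\ge4$ and $\lambda_N\asymp N^{2/n}$, then $s_N\asymp N^{-2/n}\log N$. So (ii) proves the rate \eqref{eq:PW} with Assumption \ref{ass} replaced by a bound on the density of $P_0$.

We do not obtain that last conclusion for $n=2,3$. We also leave open the exact order of $\W_2$ without regularity, and the constant in Theorem \ref{thm:main} when $\lambda_NE_N$ does not tend to zero.
\end{rmk}

\subsection{The mean duality gap}

Enlarging the probability space, we may assume that $q(j)=T(p'(j))$, where the $p'(j)$ are i.i.d.\ with law $P_0$ and independent of the $p(i)$. Let $u(i)$ and $u'(j)$ be the Minty coordinates of $(p(i),T(p(i)))$ and $(p'(j),q(j))$. They have a common law $\mu$. Let $\mu_N,\mu_N'$ be their empirical measures, and put
\[
W_N=\TT(\mu_N,\mu_N')\le4\TT(\mu_N,\mu)+4\TT(\mu_N',\mu).
\]
Since $\|u\|\le2\|x\|+1$, the law $\mu$ has a first moment. It has an exponential moment if the density of $P_0$ is bounded. By Lemma \ref{lem:sample}, almost surely $W_N\to0$, and in the latter case $W_N=O(\varepsilon_N)$.

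\begin{prop}\label{prop:gap}
Let $\lambda_N\ge2$. Almost surely,
\[
\int G\,dM_N\le16W_N+O(\lambda_N^{-1}\log\lambda_N).
\]
If $P_0$ and $P_1$ have finite entropy, the last term can be replaced by $O(\lambda_N^{-1})$.
\end{prop}

\begin{proof}
Suppose that points $v(1),\dots,v(N)\in\HH$ are grouped by cubes $Q_k$ of side $h=\lambda^{-1/2}$. A multinomial probability is at most one, so
\begin{equation}\label{eq:multi}
\frac{\prod_kb_k!}{N!}\ge\prod_k\Big(\int_{Q_k}w\Big)^{b_k}\ge\prod_j\big(C^{-1}h^de^{-(n+2)\|v(j)\|}\big).
\end{equation}
Take $v(j)=u'(j)$, and let $\tau$ be a matching which attains $W_N$. For $j\sim\tau(i)$, Lemma \ref{lem:minty}(ii) gives
\[
G(p(i),q(j))\le8\theta(\|u(i)-u'(\tau(i))\|)+8dh^2 .
\]
By Lemma \ref{lem:count}, \eqref{eq:multi} and the strong law of large numbers, almost surely
\begin{equation}\label{eq:roughlower}
\frac1N\log\frac{Z(\lambda)}{N!}\ge-\frac d2\log\lambda-8\lambda W_N-O(1).
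\end{equation}
Since $Z(\lambda/2)\le N!$, the first claim follows from \eqref{eq:jensen}.

Now assume finite entropy. Let $\rho_0,\rho_1$ be the densities of $P_0,P_1$ in exponential coordinates. They equal the Lebesgue densities times a bounded Jacobian. Hence $\log(\rho_k/w)$ is $P_k$-integrable for $k=0,1$. Put
\[
Y_N=\frac{Z(\lambda/2)}{N!}\prod_{i=1}^N\frac{w(x(i))\,w(y(i))}{\rho_0(x(i))\,\rho_1(y(i))},
\]
where $x(i),y(i)$ are the coordinates of $p(i),q(i)$. Integrating the term of each permutation separately, and using Lemma \ref{lem:minty}(iii), we get
\begin{equation}\label{eq:annealed}
\EE Y_N\le(C\lambda^{-d/2})^N .
\end{equation}
By Markov's inequality and the Borel--Cantelli lemma, $Y_N\le(2C\lambda^{-d/2})^N$ for all large $N$. The strong law then gives $\frac1N\log(Z(\lambda/2)/N!)\le-\frac d2\log\lambda+O(1)$. Combining this with \eqref{eq:roughlower} in \eqref{eq:jensen} cancels the logarithms.
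\end{proof}

\subsection{From the gap to the distance}

For $0<t\le1/2$, and for $p$ at which $T$ is defined, let
\[
\omega_t(p)=\sup_{q\in\Delta_n}\big(\|q-T(p)\|-G(p,q)/t\big)\in[0,\sqrt2].
\]

\begin{lemma}\label{lem:stab}
Suppose that \eqref{eq:beta} holds. Then $\int\omega_t\,dP_0\le Ct$ if $\beta>0$, and $\int\omega_t\,dP_0\le Ct\log(1/t)$ if $\beta=0$.
\end{lemma}

\begin{proof}
\emph{Step 1.} For $r\in(0,\infty)^n$ let $p\in\Delta_n$ be proportional to $(1/r_i)_i$. Put
\[
\Phi(r)=e^{f(x)}\prod_ir_i^{1/n},\qquad\bar q=\frac{e^{-g(y)}}{n\prod_iq_i^{1/n}}\,q .
\]
By \eqref{eq:cost}, $G(p,q)=\log(\bar q\cdot r/\Phi(r))$. By conjugacy, $\Phi(r)=\inf_q\bar q\cdot r$. Thus $\Phi$ is concave, nondecreasing and homogeneous of degree one.

For a vector $k$ of $n$ nonnegative integers let
\[
\Delta^k=\{p:2^{k_i}\le1/p_i<2^{k_i+1}\text{ for all }i\},\qquad m=2^{-\max_ik_i}.
\]
Given $p\in\Delta^k$ and $s\in[1,2]$, define $z\in[1,4]^n$ by $z_i=2^{-k_i}s/p_i$. Put
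\[
\phi(z')=\frac{\Phi((2^{k_i}z'_i)_i)}{\Phi((2^{k_i})_i)},\qquad a_i=\frac{2^{k_i}\bar q_i}{\Phi((2^{k_j})_j)} .
\]
Then $1\le\phi\le4$ on $[1,4]^n$, and
\[
a\cdot z'\ge\phi(z')\ \text{ for all }z',\qquad a\cdot z=e^{G(p,q)}\phi(z),\qquad q_i\propto2^{-k_i}a_i .
\]
Let $a^*$ be the vector which corresponds to $q=T(p)$. Every $a'$ on the segment from $a^*$ to $a$ has $\sum_ja_j'\ge1/4$. Hence, for each $i$,
\[
\sum_j2^{-k_j}a_j'\ge\max(2^{-k_i}a_i',\,m/4)\ge2^{-k_i}(m+a_i')/5 .
\]
Differentiating the normalized vector along this segment gives
\begin{equation}\label{eq:levels}
\|q-T(p)\|\le10\sum_{i=1}^n\Big|\int_{a_i^*}^{a_i}\frac{d\ell}{m+\ell}\Big| .
\end{equation}

\medskip
\emph{Step 2.} Only points $q$ with $G(p,q)\le1$ matter for $\omega_t(p)$. For these, $a\cdot z-\phi(z)\le8G(p,q)$. Fix $i$, and let $\chi$ be $\phi$ as a function of its $i$th coordinate, with the others frozen at those of $z$. Put
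\[
\Psi(\ell)=\max_{\zeta\in[1,4]}\big(\chi(\zeta)-\ell(\zeta-z_i)\big)-\chi(z_i).
\]
Let $\zeta_i(\ell)$ be the largest maximizer, which does not depend on $z_i$. The function $\Psi$ is convex and nonnegative, and $\Psi'(\ell)=z_i-\zeta_i(\ell)$ almost everywhere. Also $\Psi(a_i^*)=0$ and $\Psi(a_i)\le a\cdot z-\phi(z)$. Therefore
\[
\Big|\int_{a_i^*}^{a_i}|z_i-\zeta_i(\ell)|\,d\ell\Big|=\Psi(a_i)\le8G(p,q).
\]
Put $t'=80nt$. In \eqref{eq:levels}, the levels $\ell$ with $|z_i-\zeta_i(\ell)|\ge t'/(m+\ell)$ thus contribute at most $G(p,q)/t$ in total. It follows that
\[
\omega_t(p)\le10\sum_i\Omega_i(z),\qquad
\Omega_i(z)=\int_0^\infty\mathbf 1\Big\{|z_i-\zeta_i(\ell)|<\frac{t'}{m+\ell}\Big\}\frac{d\ell}{m+\ell}.
\]
By Fubini's theorem, $\int_1^4\Omega_i\,dz_i\le2t'/m$.

\medskip
\emph{Step 3.} Let $p\sim P_0$, and let $s$ be independent and uniform on $[1,2]$. On the event $p\in\Delta^k$, the vector $p/s$ has density at most $Cm^\beta$ in $\mathbb R^n$. So $z$ has density at most $Cm^\beta2^{-\sum_ik_i}$ on this event. Hence
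\[
\int_{\Delta^k}\omega_t\,dP_0\le Cm^\beta2^{-\sum_ik_i}\min(1,t/m).
\]
The sum of $2^{-\sum_ik_i}$ over all $k$ with $\max_ik_i=j$ is at most $C2^{-j}$. Thus $\int\omega_t\,dP_0\le C\sum_{j\ge0}2^{-\beta j}\min(2^{-j},t)$, which gives both bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rough}}

\emph{Part (i).} Almost surely, the marginals of $M_N$ converge weakly to $P_0$ and $P_1$, and $\int G\,dM_N\to0$ by Proposition \ref{prop:gap}. So $(M_N)$ is tight. Since $G$ is continuous and nonnegative, every limit point is a coupling under which $G$ vanishes. By \eqref{eq:T} it equals $R^*$. On a bounded space, weak convergence implies convergence in $\W_2$.

\medskip
\emph{Parts (ii) and (iii).} Let $(p,q)\sim M_N$. Couple it with $(p',q')\sim R^*$ so that the Minty coordinates $u,u'$ of $(p,T(p))$ and $(p',q')$ attain $\TT(\mu_N,\mu)$. By Lemma \ref{lem:minty}(ii),
\[
\|p-p'\|\le C\min(1,\|x-x'\|)\le C\theta(\|u-u'\|)^{1/2},\qquad G(p,q')\le2\theta(\|u-u'\|).
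\]
Bound $\|q-T(p)\|$ and $\|q'-T(p)\|$ by the definition of $\omega_t$. This gives
\[
\W_1(M_N,R^*)\le C\TT(\mu_N,\mu)^{1/2}+\frac1t\Big(\int G\,dM_N+2\TT(\mu_N,\mu)\Big)+\frac2N\sum_i\omega_t(p(i)).
\]
For deterministic $t=t_N$, Hoeffding's inequality and the Borel--Cantelli lemma show that the last term is $2\int\omega_t\,dP_0+O(\varepsilon_N)$ almost surely. Now apply Lemma \ref{lem:sample}, Proposition \ref{prop:gap} and Lemma \ref{lem:stab}. Part (ii) follows with $t^2=s_N/\log(1/s_N)$, and part (iii) with $t^2=\varepsilon_N+\lambda_N^{-1}$.

\medskip
\emph{Part (iv).} Here $P_0$ has compact support. At points where $F$ is differentiable put
\[
\mathcal R(x,t)=\sup_{\|v\|\le t}\big(F(x+v)-F(x)-\nabla F(x)\cdot v\big).
\]
Let $v_1,\dots,v_d$ be orthogonal vectors of length $\sqrt d\,t$. The ball of radius $t$ lies in the convex hull of the $\pm v_k$. By convexity,
\[
\mathcal R(x,t)\le\sum_k\big(F(x+v_k)+F(x-v_k)-2F(x)\big).
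\]
Dominate the density of $x$ by a smooth function of compact support, and move the second differences onto that function. For $t$ in any bounded range we get
\begin{equation}\label{eq:R}
\int\mathcal R(x,t)\,dP_0\le Ct^2 .
\end{equation}

Fold the flat torus onto the cube. We may then realize the exponential coordinates $x(i),x'(j)$ of $p(i),p'(j)$ as the images, under one Lipschitz map, of independent uniform points $\zeta_i,\zeta_j'$ of the torus. Match these two samples optimally for the squared distance, breaking ties by a fixed order on $\mathcal S_N$. Let $t_j$ be the distance from $\zeta_j'$ to its partner. The optimal matching theorem \cite{AKT,Led} states that $\frac1N\sum_j\EE t_j^2\le C\bar\varepsilon_N$. By translation invariance, $t_j$ is independent of $\zeta_j'$.

Group the $x(i)$ by cubes of side $h=\lambda^{-1/2}$. If $i$ is in the class of the partner of $j$, inequality \eqref{eq:star} of the Appendix gives $G(p(i),q(j))\le\mathcal R(x'(j),Ct_j+\sqrt d\,h)$. Apply Lemma \ref{lem:count} to the transposed matrix, and use \eqref{eq:multi} and \eqref{eq:R}. This yields
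\[
\frac1N\EE\log\frac{Z(\lambda)}{N!}\ge-\frac d2\log\lambda-C-C\lambda\bar\varepsilon_N .
\]
By \eqref{eq:annealed} and Jensen's inequality, $\frac1N\EE\log(Z(\lambda/2)/N!)\le-\frac d2\log\lambda+C$. So \eqref{eq:jensen} gives $\EE\int G\,dM_N\le Ct^2$, where now $t^2=\bar\varepsilon_N+\lambda^{-1}$. By Lemma \ref{lem:stab}, $\EE\int\|q-T(p)\|\,dM_N\le Ct$ for large $N$.

Finally, on the compact support of $P_0$ the pair $(p,T(p))$ is a Lipschitz function of its Minty coordinate, by Lemma \ref{lem:minty}(ii). Hence $\W_1((\mathrm{id},T)_\#L_N(0),R^*)\le C\W_1(\mu_N,\mu)$. For every compactly supported law $\mu$ on $\mathbb R^d$ one has $\EE\W_1(\mu_N,\mu)\le C\bar\varepsilon_N^{1/2}$ \cite{BL}. The triangle inequality completes the proof. \qed

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:minty}]
By \eqref{eq:psi}, $\psi(y-x')\le\psi(y-x)-(\pi-\bar e)\cdot(x'-x)+\frac12\|x'-x\|^2$. In terms of $F$ this reads
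\begin{equation}\label{eq:star}
0\le G(x',y)\le G(x,y)+F(x')-F(x)-\eta\cdot(x'-x),\qquad x'\in\HH .
\end{equation}

(i) Take $x'=J(u)$. Then $u-x'\in\partial F(x')$, so $F(x')-F(x)\le(u-x')\cdot(x'-x)$. Since $u-x'-\eta=x-x'$, the claim follows from \eqref{eq:star}.

(ii) By \eqref{eq:star}, $\eta\in\partial F(x)$ and $\eta'\in\partial F(x')$. Using \eqref{eq:star} again,
\[
0\le G(p,q')\le(\eta-\eta')\cdot(x-x')\le\tfrac14\|u-u'\|^2 .
\]
In particular $\|u-u'\|^2\ge\|x-x'\|^2+\|\eta-\eta'\|^2$. Also $G(p,q')\le2\|x-x'\|$, because $\psi$ and $f$ are $1$-Lipschitz.

(iii) For fixed $x$ the map $y\mapsto u$ is injective. Its Jacobian is the determinant of $\operatorname{diag}(\pi)-\pi\pi^\top$ on $\HH$, namely
\[
n\prod_i\pi_i=n^{1-n}e^{-nc(p,q)}\ge n^{1-n}e^{-n(\|x\|+\|y\|)} .
\]
Since $\|u\|\le2\|x\|+1$, the product $w(x)w(y)$ is at most $Ce^{-\|u\|}$ times this Jacobian. By (i), the integral is at most
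\[
C\iint e^{-\lambda\|x-J(u)\|^2-\|u\|}\,dx\,du\le C\lambda^{-d/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:S}]
The definition of $\DD$ can be written as
\begin{equation}\label{eq:wq}
\mathbf w(z)\cdot q=\exp\big(\DD[q:z]+\varphi(q)-\varphi(z)\big).
\end{equation}
Since $P_0$ lives on the open simplex, $\mathbf w(z)$ has positive entries for some $z$. For this $z$, \eqref{eq:wq} and the boundedness of $\DD$ show that $\varphi$ is bounded. Now let $z$ be arbitrary and let $q\to e_i$. We find that $C^{-1}\le\mathbf w_i\le C$ on $\Delta_n$. So $S(\Delta_n)$ is relatively compact and $\nabla\varphi$ is bounded. As $L$ is bounded, so is $\nabla^2\varphi$. Hence $\mathbf w$ and $S$ are $C^1$ and Lipschitz.

Put $r=(1/S(z)_i)_i$. Since $\mathbf w(z)\cdot z=1$, we have $\mathbf w(z)=r/(r\cdot z)$. Thus both $\DD[q:z]$ and $c(S(z),q)$ equal $\log(r\cdot q)$, up to a function of $z$ plus a function of $q$. This proves the last claim. It also gives
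\[
2\alpha\|z-z'\|^2\le\DD[z':z]+\DD[z:z']=\log\frac{(r\cdot z')(r'\cdot z)}{(r\cdot z)(r'\cdot z')}\le C\|r-r'\|\,\|z-z'\|,
\]
because $\log(r\cdot z)$ has bounded mixed derivatives on $[1,C]^n\times\Delta_n$. Therefore $\|z-z'\|\le C\|S(z)-S(z')\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
The first claim holds because $\TT\le\W_1$, and $\W_1(\mu_N,\mu)\to0$ almost surely. For the second, \cite[Theorem 1]{FG} gives $\EE\W_2^2(\mu_N,\mu)\le C\varepsilon_N$ for laws with all moments, and $\TT\le\W_2^2$.

Since $\theta$ is $2$-Lipschitz, moving one sample point by $v$ changes $\TT(\mu_N,\mu)$ by at most $2\|v\|/N$. Reveal the sample points $u_1,\dots,u_N$ one at a time. The martingale increments $\xi_i$ of $\TT(\mu_N,\mu)$ satisfy $|\xi_i|\le2(\|u_i\|+\EE\|u_1\|)/N$. By the exponential moment, the conditional mean of $e^{s\xi_i}$ is at most $e^{Cs^2/N^2}$ for $0\le s\le N/C$. Take $s=\sqrt{N\log N}$. Then, for large $N$ and a large constant $C'$, the probability that $\TT(\mu_N,\mu)$ exceeds its mean by $C'\sqrt{\log N/N}$ is at most $N^{-2}$. The Borel--Cantelli lemma concludes the proof.
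\end{proof}

\begin{thebibliography}{99}

\bibitem{AKT} M.~Ajtai, J.~Koml\'os, G.~Tusn\'ady: On optimal matchings. Combinatorica 4, 259--264 (1984).

\bibitem{Bar} A.~Barvinok: Enumerating contingency tables via random permanents. Combin. Probab. Comput. 17 (2008).

\bibitem{Ber} R.~J.~Berman: Statistical mechanics of permanents, real Monge--Amp\`ere equations and optimal transport. arXiv:1302.4045.

\bibitem{BL} S.~G.~Bobkov, M.~Ledoux: A simple Fourier analytic proof of the AKT optimal matching theorem. Ann. Appl. Probab. 31 (2021).

\bibitem{Car} G.~Carlier: Fenchel--Young inequality with a remainder and applications to convex duality and optimal transport. SIAM J. Optim. 33 (2023).

\bibitem{CDM} G.~Carlier, A.~Delalande, Q.~M\'erigot: Quantitative stability of the pushforward operation by an optimal transport map. Found. Comput. Math. (2025).

\bibitem{CPT} G.~Carlier, P.~Pegon, L.~Tamanini: Convergence rate of general entropic optimal transport costs. Calc. Var. Partial Differential Equations 62 (2023).

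\bibitem{CT} T.~M.~Cover, J.~A.~Thomas: Elements of Information Theory, 2nd edn. Wiley (2006).

\bibitem{DLP} D.~Duan, H.~Lyu, W.~Powell: Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

\bibitem{EN} S.~Eckstein, M.~Nutz: Convergence rates for regularized optimal transport via quantization. Math. Oper. Res. 49 (2024).

\bibitem{EG} L.~C.~Evans, R.~F.~Gariepy: Measure Theory and Fine Properties of Functions. CRC Press (1992).

\bibitem{Ford} W.~Ford: Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574.

\bibitem{FG} N.~Fournier, A.~Guillin: On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Related Fields 162, 707--738 (2015).

\bibitem{FM} Y.~V.~Fyodorov, S.~Muirhead: The band structure of a model of spatial random permutation. arXiv:1807.05910.

\bibitem{HLP} Z.~Harchaoui, L.~Liu, S.~Pal: Asymptotics of discrete Schr\"odinger bridges via chaos decomposition. Bernoulli 30 (2024). arXiv:2011.08963.

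\bibitem{Led} M.~Ledoux: On optimal matching of Gaussian samples. Zap. Nauchn. Sem. POMI 457 (2017).

\bibitem{MS} H.~Malamut, M.~Sylvestre: Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy. arXiv:2306.06940.

\bibitem{MPW} R.~J.~McCann, B.~Pass, M.~Warren: Rectifiability of optimal transportation plans. Canad. J. Math. 64 (2012).

\bibitem{NPPT} L.~Nenna, B.~Pass, P.~Pegon, L.~Tocquec: First-order $\Gamma$-expansion for entropic optimal transport with non-degenerate costs. arXiv:2610.10257.

\bibitem{Pal} S.~Pal: On the difference between entropic cost and the optimal transport cost. Ann. Appl. Probab. 34 (2024).

\bibitem{PW} S.~Pal, T.-K.~L.~Wong: Multiplicative Schr\"odinger problem and the Dirichlet transport. Probab. Theory Related Fields 178, 613--654 (2020). arXiv:1807.05649.

\bibitem{V} C.~Villani: Optimal Transport: Old and New. Springer (2009).

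\end{thebibliography}

\end{document}
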